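# Rapid Mixing in Zero Sum Games on Finite Networks of Large Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Players on a finite network best respond to randomly disturbed payoffs. Fix a zero sum game and a smooth disturbance distribution with full support. We prove that play mixes in time $O(\log N)$ on every regular network with $N$ players, provided that the degree exceeds a constant independent of $N$. The theorem extends to games with pairwise interactions of bounded total weight and small individual weights that satisfy a one-sided spectral condition. Up to adding constants to rows and columns, zero sum games are the only symmetric two-player games with this mixing property for every such distribution. The lower bound on the degree cannot be dropped.

## 1. Introduction

Stochastic models of evolution in games predict long run behavior by means of a stationary distribution. This prediction is useful only if play forgets its starting point reasonably quickly. The waiting times have been studied extensively for coordination and potential games (Ellison (1993), Montanari and Saberi (2010), Kreindler and Young (2014), Auletta et al. (2016)).

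Hofbauer and Sandholm (2001) went beyond potential games. They represented random payoff disturbances by a convex deterministic perturbation and combined this with a Lyapunov function of Hofbauer (2000). For zero sum games and games with an interior ESS, they concluded that a large randomly matched population stays near the unique perturbed equilibrium. They set local interaction aside. They also observed that reversibility, the tool used in that setting by Blume (1993) and Young (1998), appears to be confined to potential games with logit choice.

We show that their stability theory governs the stochastic process on arbitrary finite networks, as long as no single neighbor matters much. Interactions are pairwise, each player's total interaction weight is bounded, and disturbances are smooth with full support. Suppose that each individual weight is below a constant that depends on the disturbances, but not on the size or shape of the network. Then zero sum games mix in time $O(\log N)$. More generally, the zero sum and anti-coordination components of a game may be large relative to the noise; only its coordination component must lie below the mean-field threshold.

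We also identify the limits of this result. Any symmetric two-player game that is not zero sum up to row and column constants has exponentially slow mixing for some smooth disturbances on networks of arbitrarily large degree. Zero sum games themselves can mix exponentially slowly if the degree is too small. On infinite networks, our hypotheses imply ergodicity under subexponential growth, but not on trees.

Convergence in zero sum networks is known for deterministic models, including fictitious play (Ewerhart and Valkanova (2020)) and, locally, mean-field Langevin dynamics (Wang and Chizat (2026)). For stochastic processes without reversibility, the classical criteria of Dobrushin type (Liggett (1985, Chapter I)) require the noise to be large relative to the total interaction. The closest results beyond that range concern Ising models. Eldan, Koehler, and Zeitouni (2022) and Anari, Koehler, and Vuong (2024) restrict the width of the spectrum. Mikulincer and Sohn (2025) allow one large negative eigenvalue, and Wang (2026) and Guo, Spielman, and Zhang (2026) give further spectral criteria. These Ising results use a Gibbs measure, which our process generally lacks.

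Fixed degree is the main difficulty. A positive fraction of the players always face atypical payoffs, and an expanding network can amplify a tiny common bias exponentially with distance. So one cannot simply approximate the process by its mean dynamics.

Instead, we ask how far a controller can move expected behavior at a given entropy cost, and we examine a nearly most efficient control. Efficiency forces the controlled process to be concentrated. Its displacement then splits into a macroscopic part, which the Lyapunov function rules out, and a diffuse part, which a gradient estimate rules out. The argument draws on transport-entropy inequalities (Marton (1996), Bobkov and Götze (1999)), concentration-compactness (Lions (1984)), and the gradient method of Bakry and Émery (1985).

Section 2 states the main theorem, and Section 3 applies it. Section 4 introduces the control problem, Section 5 states three estimates, and Section 6 combines them. Section 7 concludes. The remaining proofs are in the Appendix.

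## 2. The Model and the Main Theorem

There are $N\ge2$ players, each with $n$ strategies. A state is $x\in\{e_1,\dots,e_n\}^N$. Player $i$'s payoff vector is $(Ax)_i=\sum_jA_{ij}x_j$, where $A_{ij}\in\mathbf R^{n\times n}$. Let $\Delta$ be the simplex, $\mathbf R^n_0$ its tangent space, and $\Pi$ the orthogonal projection onto $\mathbf R_0^n$. We write $|\cdot|$ for Euclidean and operator norms.

Each player has an independent rate one Poisson clock. When it rings, she adds a fresh random vector to her payoffs and chooses a best response. Her choice probabilities at payoff vector $h$ are $C_i(h)\in\Delta$. This defines an irreducible Markov process $X_t$ with stationary distribution $\mu$. Its *mixing time* is the first time at which the law of $X_t$ is within total variation distance $1/4$ of $\mu$ from every initial state.

Call a disturbance distribution *smooth* if it has a continuous positive density, and its choice function is twice continuously differentiable with bounded first derivative. We use the following facts from Theorem 2.2 of Hofbauer and Sandholm (2001), its proof, and the remark following it. There is a convex $W_i$ with $C_i=\nabla W_i$. The matrix $DC_i$ is symmetric, annihilates $\mathbf 1$, and is positive definite on $\mathbf R_0^n$. The Legendre transform $V_i$ of $W_i$ is differentiable on $\mathrm{int}(\Delta)$, with $C_i(\nabla V_i(p))=p$.

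Fix $m,\ell>0$ and $\gamma\in(0,1]$. Our assumptions are:

**(D)** Disturbances are smooth, and $|DC_i|\le\ell$ everywhere. For $|h|\le3$, all components of $C_i(h)$ are at least $m$, $DC_i(h)\ge mI$ on $\mathbf R_0^n$, and $|D^2C_i(h)|\le1/m$.

**(I)** There are weights $a_{ij}=a_{ji}\ge|A_{ij}|$ with $\sum_ja_{ij}\le1$ and $a_{ij}\le\delta$.

**(S)** $z\cdot Az\le\frac{1-\gamma}{\ell}|z|^2$ for all $z\in(\mathbf R_0^n)^N$.

Any finite list of smooth distributions, such as logit or probit at any noise levels, satisfies (D) for some $m$ and $\ell$. The bound $1$ in (I) is a normalization, since payoffs and disturbances can be rescaled together. If $A_{ij}=-A_{ji}'$, then (S) holds with $\gamma=1$ for all disturbances.

**Theorem 2.1:** *There are $\delta_0,c,K>0$, depending only on $n,m,\ell,\gamma$, such that the following hold under (D), (I), and (S) whenever $\delta\le\delta_0$.*

*(i) From every initial state, $\|\mathrm{Law}(X_t)-\mu\|_{TV}\le N^Ke^{-ct}$. In particular, the mixing time is $O(\log N)$.*

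*(ii) $\mathrm{Var}_\mu(\phi\cdot X)\le K|\phi|^2$ for all $\phi\in\mathbf R^{nN}$. There is a unique perturbed equilibrium $\hat p=C(A\hat p)$, and $\frac1N\sum_i|E_\mu X_i-\hat p_i|^2\le K\delta^2$.*

The order $\log N$ is needed even when $A=0$.

## 3. Applications and Limits

### 3.1 Zero Sum Games

Let a symmetric two-player game $A_0$ be played on a $d$-regular graph, so that $A_{ij}=A_0/d$ for neighbors and $A_{ij}=0$ otherwise. Call $A_0$ *essentially zero sum* if $z\cdot A_0z=0$ on $\mathbf R_0^n$. Equivalently, $A_0$ is skew-symmetric after constants are added to its rows and columns.

**Theorem 3.1:** *(i) If $A_0$ is essentially zero sum, then for every smooth disturbance distribution there are $d_0$ and $K$ such that the mixing time is at most $K\log N$ on every $d$-regular graph with $d\ge d_0$.*

*(ii) Otherwise, there are a smooth disturbance distribution and $c>0$ such that the mixing time is at least $e^{cN}$ on the complete bipartite graph $K_{d,d}$ for all large $d$.*

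The mean dynamics of a zero sum game are globally stable on every finite graph. The next result shows that this alone does not give rapid mixing.

**Proposition 3.2:** *There are a symmetric zero sum game, a logit noise level, a degree $d$, and $d$-regular graphs with $N\to\infty$ on which the mixing time is at least $e^{cN}$ for some $c>0$.*

### 3.2 Other Games

If $A_0$ has an interior ESS, it is negative definite on $\mathbf R^n_0$. Then $A_{ij}=a_{ij}A_0$ satisfies (S) with $\gamma=1$ whenever the matrix $(a_{ij})$ is positive semidefinite. This covers random matching, with self-matching allowed, within large overlapping groups.

For two strategies and logit choice, the process is Glauber dynamics with a coupling matrix $J$ that need not be symmetric. Condition (S) becomes $\lambda_{\max}(\frac12(J+J'))\le1-\gamma$. Theorem 2.1 then applies if the external fields and the absolute row and column sums are bounded, and the entries of $J$ are below a constant depending on these bounds and on $\gamma$. The Curie–Weiss model shows that the threshold $1$ is sharp (Levin, Luczak, and Peres (2010)).

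### 3.3 Infinite Networks

For countably many players, impose (S) on finitely supported vectors, and call $i$ and $j$ neighbors if $a_{ij}>0$.

**Theorem 3.3:** *(i) Assume (D), (I), and (S) with $\delta\le\delta_0$. If the ball of radius $r$ around each player is finite and has $e^{o(r)}$ members, there is a unique stationary distribution. The behavior of each finite set of players converges to it in total variation at an exponential rate, uniformly over initial states.*

*(ii) There is a logit noise level such that, for all large $d$, Rock–Paper–Scissors with edge weights $1/(d+1)$ on the infinite rooted $d$-ary tree has at least three stationary distributions.*

## 4. A Control Problem

From now on we assume (D), (I), and (S), with $\delta$ small. Constants $c,K>0$ may change between occurrences, but depend only on $n,m,\ell,\gamma$.

### 4.1 The Reference Process

We switch the interaction on slowly. Put $A_t=\min(1,t/T_0)A$, and let $P$ be the process with payoffs $h(t)=A_tX_t$, started at a fixed state $x^0$. Define
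$$x^*(t)=E_PX_t,\qquad h^*(t)=A_tx^*(t),\qquad p^*(t)=E_PC(h(t)).$$
We choose $T_0\ge1/\delta$ so large that
$$|\dot h_i^*(t)|\le\delta\quad\text{for all } i \text{ and almost all } t.\tag{1}$$
To see that this is possible, fix the game. The transition probabilities over one time unit are uniformly positive, and the stationary law for $\lambda A$ is Lipschitz in $\lambda\in[0,1]$. So the law of $X_t$ is within $b(e^{-t/b}+1/T_0)$ of the stationary law for $A_t$, where $b$ is independent of $T_0$. Since $E(C(h)-X)$ vanishes under a stationary law, $|\dot x_i^*|$ obeys a bound of the same form. Hence $\dot h^*=O(1/T_0)$ uniformly in $t$. The size of $T_0$ plays no further role.

### 4.2 Policies

Fix a horizon $T$. Let $w_t=\exp(\kappa(t-T_0)_+)$ and $\kappa_t=\dot w_t/w_t$, where the constant $\kappa\in(0,\gamma/8]$ is chosen in Proposition 5.1. We give the set of pairs $(i,t)$ the measure $w_t\,dt$ for each $i$. Thus
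$$\|f\|^2=\int_0^Tw_t\sum_i|f_i(t)|^2dt,$$
with inner product $\langle\cdot,\cdot\rangle$, and $|B|$ denotes the measure of a set $B$.

Under a *policy* $Q$, the process starts at $x^0$ and keeps its rate one clocks, but player $i$ chooses according to a predictable vector $q_i(t)\in\Delta$. The filtration may contain additional randomness. Then
$$dX_i=(q_i-X_i)\,dt+dM_i,\tag{2}$$
where the $M_i$ are orthogonal martingales. The *displacement* and *cost* of $Q$ are
$$v^Q(t)=Eq(t)-p^*(t),\qquad H(Q)=E\int_0^Tw_t\sum_i\mathrm{KL}\big(q_i\,\|\,C_i(h_i)\big)\,dt,$$
where KL is relative entropy. By (2), $Eh=h^*+\mathcal Av^Q$, where
$$(\mathcal Af)(t)=A_t\int_0^te^{-(t-t')}f(t')\,dt'.$$
By (I), $\mathcal A$ has norm at most $1$ on $L^\infty$, and at most $2$ on $L^1$ and $L^2$. The same is true if its blocks are replaced by the weights $a_{ij}$.

The central quantity is
$$\Lambda(T)=\sup_Q\frac{\|v^Q\|^2}{1+H(Q)}.$$
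For a fixed game the integrands are bounded on bounded time intervals, uniformly in $Q$. So $\Lambda$ is finite and continuous, with $\Lambda(0)=0$.

### 4.3 Optimal Policies

Let $x^{i\to r}$ be $x$ with $x_i$ replaced by $e_r$. The *gradient* of a function $S(t,x)$ has components $g_i=\Pi\big(S(t,x^{i\to r})\big)_{r=1}^n$. Note that $g_i$ does not depend on $x_i$.

Put $F_i(h,g)=\log\sum_rC_{ir}(h)e^{g_r}$. For bounded deterministic $\theta$, let $S$ solve the globally Lipschitz system
$$\partial_tS+\kappa_tS+\sum_i\big[F_i(h_i,g_i+\theta_i)-x_i\cdot g_i-\theta_i\cdot p_i^*\big]=0,\qquad S(T,\cdot)=0,\tag{3}$$
where $h=A_tx$. Let $Q_\theta$ be the policy with $q_{ir}(t,x)\propto C_{ir}(h_i)e^{g_{ir}+\theta_{ir}}$, and let $Z(\theta)=S(0,x^0)$.

For another policy $Q'$, define $H(Q'|Q_\theta)$ like $H(Q')$, with $q_i(t,X_t)$ in place of $C_i(h_i)$. We have
$$\mathrm{KL}(q_i'\|q_i)=\mathrm{KL}(q_i'\|C_i)-q_i'\cdot(g_i+\theta_i)+F_i.$$
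Dynkin's formula for $w_tS(t,X_t)$ therefore gives
$$\langle\theta,v^{Q'}\rangle-H(Q')=Z(\theta)-H(Q'|Q_\theta).\tag{4}$$
So $Q_\theta$ maximizes the left side. Also, $Q_0=P$ and $Z\ge0$.

## 5. Three Estimates

The first estimate is deterministic. It is where the Lyapunov function of Hofbauer (2000) enters.

**Proposition 5.1:** *The constant $\kappa$ can be chosen so that, for small $\delta$, every measurable $f$ with $f_i(t)\in\mathbf R_0^n$ and $|f_i(t)|\le2$ satisfies*
$$\|f\|\le K\,\big\|f-C(h^*+\mathcal Af)+C(h^*)\big\|.$$

For the other two, let $|\theta_i(t)|\le1$ and $R\ge1$. Let $v^\circ$ be deterministic, with $p^\circ=p^*+v^\circ$ taking values in $\Delta^N$. Call $Q_\theta$ *$R$-concentrated at $v^\circ$* if
$$\|v^{Q'}-v^\circ\|^2\le R\big(1+H(Q'|Q_\theta)\big)\quad\text{for every policy }Q'.$$

**Proposition 5.2:** *If $Q_\theta$ is $R$-concentrated at $v^\circ$, then under $Q_\theta$, for every bounded deterministic $\phi$,*
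$$E\Big(\int_0^T\phi\cdot(q-p^\circ)\,dt\Big)^2\le KR\int_0^T|\phi|^2dt.\tag{5}$$

Since $\sum_ja_{ij}^2\le\delta$, equations (2) and (5) imply
$$E\big|h_i-h_i^*-(\mathcal Av^\circ)_i\big|^2\le KR\delta.\tag{6}$$
If $\Lambda(T)\le R$, then $P$ is $R$-concentrated at $0$, and so
$$|p_i^*-C_i(h_i^*)|\le K\sqrt{R\delta}.\tag{7}$$

The third estimate says that a concentrated optimal policy is cheap unless it produces a macroscopic displacement.

**Proposition 5.3:** *There are constants $\rho,K>0$, independent of $R$, with the following property. Suppose that $\Lambda(T)\le R$, that $Q_\theta$ is $R$-concentrated at $v^\circ$, and that $\delta$ is small enough given $R$. Then*
$$H(Q_\theta)\le K\|\theta\|^2+K\big\|v^\circ1_{\{(i,t):\,|v_i^\circ(t)|>\rho\}}\big\|^2.$$

## 6. The Cost of Displacement

**Theorem 6.1:** *There are $\Lambda_0$ and $\delta_0$, depending only on $n,m,\ell,\gamma$, such that $\Lambda(T)<\Lambda_0$ for all $T$ whenever $\delta\le\delta_0$.*

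*Proof:* By continuity, it is enough to show that $\Lambda(T)$ cannot equal a sufficiently large constant $\Lambda$, once $\delta$ is small given $\Lambda$. Suppose that $\Lambda(T)=\Lambda\ge3$, and put $R=34\Lambda$.

*Step 1: A nearly extremal policy is concentrated.* Since costs are bounded, some policy has displacement $v^0$ and cost $H^0$ with $\|v^0\|^2\ge\Lambda(1+H^0)-1$. Set $\theta=2v^0/\Lambda$, so that $|\theta_i|\le1$. By (4),
$$Z(\theta)\ge1+(\|v^0\|^2-1)/\Lambda\ge1.\tag{8}$$
Every policy has $H(Q')\ge\|v^{Q'}\|^2/\Lambda-1$. Substituting this and (8) into (4) yields
$$\|v^{Q'}-v^0\|^2\le\Lambda H(Q'|Q_\theta)+1.$$
Let $v$ and $H$ be the displacement and cost of $Q_\theta$, and put $\bar H=1+H$. The last inequality gives $\|v-v^0\|\le1$, and shows that $Q_\theta$ is $R$-concentrated at $v$. Using also $H=\langle\theta,v\rangle-Z(\theta)$ and (8), we obtain
$$\Lambda\bar H-1\le\|v\|^2\le\Lambda\bar H,\qquad\|\theta\|^2\le16\bar H/\Lambda.\tag{9}$$

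*Step 2: The displacement splits.* Take $\varepsilon\in(0,1)$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small by choosing first $\varepsilon$ and then $\delta$ small, with $\Lambda$ fixed, uniformly in the network and in $T$.

Let $z_i=|v_i|+|(\mathcal Av)_i|$, so that $\|z\|^2\le9\Lambda\bar H$. Among the levels $\eta=\rho\varepsilon^k$ with $0\le k\le\varepsilon^{-2}$, one satisfies
$$\|z1_{\{\varepsilon\eta<z\le\eta\}}\|\le\varepsilon\|z\|.$$
Put $B=\{z>\eta\}$, $v^1=v1_B$, and $v^2=v-v^1$. Both $\eta^2|B|$ and $\eta\|v^1\|_{L^1}$ are at most $\|z\|^2$. In particular, $R\delta|B|=o(1)\bar H$.

By the choice of $\eta$, there is a $\zeta\ge0$ with $\|\zeta\|\le3\varepsilon\|z\|$ such that $2\varepsilon\eta+\zeta$ bounds $|\mathcal Av^2|$ everywhere, and bounds $|\mathcal Av^1|=|\mathcal Av-\mathcal Av^2|$ off $B$. It follows that $\|1_B\mathcal Av^2\|\le5\varepsilon\|z\|$, and that
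$$\|1_{B^c}\mathcal Av^1\|^2\le2\varepsilon\eta\|\mathcal Av^1\|_{L^1}+\|\zeta\|\,\|\mathcal Av^1\|\le10\varepsilon\|z\|^2.$$
Thus the two parts barely interact:
$$\|1_B\mathcal Av^2\|^2+\|1_{B^c}\mathcal Av^1\|^2=o(1)\bar H.\tag{10}$$

*Step 3: The macroscopic part is expensive.* Let $H_B$ be the part of $H$ incurred on $B$. By (6) and (7),
$$v_i=E\big(q_i-C_i(h_i)\big)+C_i\big(h_i^*+(\mathcal Av)_i\big)-C_i(h_i^*)+O(\sqrt{R\delta}).$$
We apply Proposition 5.1 to $v^1$. On $B$ we bound its right side using this identity, Pinsker's inequality, and (10). Off $B$, (10) suffices. The result is
$$\|v^1\|^2\le KH_B+o(1)\bar H.\tag{11}$$

*Step 4: The macroscopic part can be removed.* Let $X$ follow $Q_\theta$, and define $Y$ with the same clocks and initial state. At a revision $(i,t)\in B$, the new $Y_i$ is drawn independently from $p_i^*(t)$. At any other revision, it copies the new $X_i$. This is a policy $Q'$ with displacement $v^2$.

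Write $A_t(X-Y)=\mathcal Av^1+\xi$. By (2),
$$\xi(t)=\mathcal A\big(1_B(q-Eq)\big)(t)+A_t\int_0^te^{-(t-t')}dM',$$
where the $M_i'$ are orthogonal martingales. The expected quadratic variation of $M_i'$ grows at rate at most $K[1_B(i,t)+\Pr(X_i\ne Y_i)]$, and
$$\Pr\big(X_i(t)\ne Y_i(t)\big)\le\int_0^te^{-(t-t')}1_B(i,t')\,dt'.$$
Apply (5) to each coordinate of the first term of $\xi$, and sum using $\sum_ja_{ji}^2\le\delta$. Together with the martingale bound, this gives $E\|\xi\|^2\le KR\delta|B|=o(1)\bar H$.

On $B$, the cost density of $Q'$ is at most $K|p_i^*-C_i((A_tY)_i)|^2$. Moreover,
$$A_tY-h^*=\mathcal Av^2+(h-Eh)-\xi.$$
By (6), (7), and (10), the total cost on $B$ is $o(1)\bar H$.

Off $B$, let $\pi=C_i((A_tX)_i)$ and $\pi'=C_i((A_tY)_i)$. Then
$$\mathrm{KL}(q_i\|\pi')-\mathrm{KL}(q_i\|\pi)=\mathrm{KL}(\pi\|\pi')+(q_i-\pi)\cdot\log\frac{\pi}{\pi'}\le K|\pi-\pi'|^2+K|q_i-\pi|\,|\pi-\pi'|.$$
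By (10), the bound on $\xi$, Pinsker's inequality, and Cauchy–Schwarz, this also integrates to at most $o(1)\bar H$. Hence $H(Q')\le H-H_B+o(1)\bar H$, and the definition of $\Lambda$ gives
$$\|v^2\|^2\le\Lambda(\bar H-H_B)+o(1)\bar H.\tag{12}$$

Adding (11) and (12) and comparing with (9), we find $(\Lambda-K)H_B\le1+o(1)\bar H$. For large $\Lambda$ and small $\varepsilon$ and $\delta$, (11) therefore gives $\|v^1\|^2\le K\bar H/\Lambda$. Since $B$ contains $\{|v|>\rho\}$, Proposition 5.3 and (9) yield $H\le K\bar H/\Lambda$. So for large $\Lambda$,
$$H\le1\qquad\text{and}\qquad\|\theta\|^2\le32/\Lambda.$$

*Step 5: Small rewards have small value.* Let $\lambda\in(0,1]$. By (4) and $Z\ge0$, every policy satisfies
$$\|v^{Q'}\|^2\le\Lambda\big(1+H(Q'|Q_{\lambda\theta})+\|\theta\|\,\|v^{Q'}\|\big).$$
Hence $Q_{\lambda\theta}$ is $R$-concentrated at $0$, and Proposition 5.3 gives $H(Q_{\lambda\theta})\le K\lambda^2\|\theta\|^2$.

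Equation (4) also implies $Z(\lambda\theta)\le2Z(\lambda\theta/2)+H(Q_{\lambda\theta})$. Furthermore, $Z(\lambda\theta)/\lambda\le\langle\theta,v^{Q_{\lambda\theta}}\rangle\to0$ as $\lambda\to0$, by continuous dependence in (3). Iterating, we get $Z(\theta)\le K\|\theta\|^2\le K/\Lambda$. For large $\Lambda$ this contradicts (8). ■

Theorem 2.1 follows because starting from an arbitrary state at time $T_0$ is worth at most $KN$ to the controller. The weight $w_t$ overtakes this advantage after time $O(\log N)$, and from then on gradients contract. The Appendix gives the details.

## 7. Conclusion

The convexity that stabilizes the perturbed best response dynamics in zero sum games also makes the stochastic process mix rapidly on every finite network with small enough individual influence. In these games, the stationary distribution describes play after each player has revised $O(\log N)$ times.

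The noise distribution is fixed throughout, and the value of $\delta_0$ supplied by the proof is very small. Finding the true dependence of the critical degree on the noise level remains open.

## Appendix

### A.1 The Deterministic Estimate

*The Proof of Proposition 5.1*

First freeze $h^*$ and $A_t$ at values $h^\circ$ and $A^\circ$, and consider
$$\dot z=C(h^\circ+A^\circ z)-C(h^\circ)-z\quad\text{on }(\mathbf R_0^n)^N.$$
Put $h=h^\circ+A^\circ z$ and $p=C(h^\circ)+z-e^{-t}z(0)$. Then $\dot p=C(h)-p$, so $p$ stays in $\mathrm{int}(\Delta)^N$. Define
$$G=\sum_i\big[V_i(p_i)+W_i(h_i)-p_i\cdot h_i\big],\qquad Y=(h-\nabla V(p))\cdot\dot p.$$
Here $G$ is the Bregman divergence of $W$ between $h$ and $\nabla V(p)$. Since $W$ is convex with $\ell$-Lipschitz gradient,
$$Y\ge\max\{G,\,|\dot p|^2/\ell\},\qquad G\ge|\dot p|^2/(2\ell),\qquad G(0)\le\ell|z(0)|^2/2.$$
Using (S),
$$\dot G=-Y+\dot p\cdot A^\circ\big(\dot p-e^{-t}z(0)\big)\le-\tfrac\gamma2G+Ke^{-2t}|z(0)|^2.$$
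Thus $|\dot z|\le Ke^{-\gamma t/4}|z(0)|$, and $z$ converges to a rest point $z_\infty$. This point satisfies $|z_\infty|^2/\ell\le z_\infty\cdot A^\circ z_\infty$, so it is zero by (S). Hence $|z(t)|\le Ke^{-\gamma t/4}|z(0)|$.

Now let $z(t)=\int_0^te^{-(t-t')}f\,dt'$ and $e=f-C(h^*+\mathcal Af)+C(h^*)$, both extended by zero to negative times. Then $z$ solves the unfrozen equation with forcing $e$. By (1), freezing over an interval of length $L$ changes the vector field by at most $K\delta L|z|$. Gronwall's inequality shows that, for a large constant $L$ and small $\delta$,
$$|z(t+L)|\le\tfrac14|z(t)|+K\int_t^{t+L}|e|.$$
Choose $\kappa\le\gamma/8$ with $e^{\kappa L}\le4$. Then $\|z\|\le\frac12\|z\|+K\|e\|$. Finally, $\|f\|\le\|e\|+\ell\|z\|$. ■

### A.2 Concentration

Fix a player $j$ and a strategy $s$, and let $\hat h$ and $\hat g$ denote values at $x^{j\to s}$. Define
$$d_s=S(x^{j\to s})-S(x),\qquad\omega^i_{rs}=d_s(x^{i\to r})-d_s(x)=(e_r-x_i)\cdot(\hat g_i-g_i)\quad(i\ne j).$$
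Subtracting (3) at $x$ from (3) at $x^{j\to s}$ gives
$$\partial_td_s+\sum_{i\ne j}\log\sum_rq_{ir}e^{\omega^i_{rs}}=(1-\kappa_t)d_s-\sum_i\big[F_i(\hat h_i,\hat g_i+\theta_i)-F_i(h_i,\hat g_i+\theta_i)\big].\tag{13}$$

**Lemma 1:** *For every bounded $\theta$, the solution of (3) satisfies $|g_j|\le K$. If $|\theta_i|\le1$, then also $q_{ir}\ge c$.*

*Proof:* By (D), $\log C_{ir}$ is Lipschitz on the unit ball, so the last sum in (13) is bounded by $K\sum_ia_{ij}\le K$. At a maximizer of $d_s$ over $(x,j,s)$, every $\omega^i_{rs}$ is nonpositive, and hence $\partial_td_s\ge(1-\kappa)d_s-K$. Integrating backward from $T$ bounds the maximum, and antisymmetry bounds the minimum. ❑

The next lemma allows a general starting time.

**Lemma 2:** *Let $|\theta_i|\le1$, let $Q_\theta$ start from a fixed state at time $t_0$, and let $t_0\le t_1\le T$. Suppose that every policy with the same start satisfies*
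$$\int_{t_0}^Tw_t|v^{Q'}-v^\circ|^2dt\le R\big(w_{t_1}+H(Q'|Q_\theta)\big).\tag{14}$$
*Then for bounded deterministic $\phi$ supported on $[t_1,T]$,*
$$\log E\exp\int\phi\cdot(q-p^\circ)\,dt\le1+KR\int|\phi|^2dt.\tag{15}$$

Proposition 5.2 follows by taking $t_0=t_1=0$ and applying (15) to $\pm\phi$, scaled so that $R\int|\phi|^2=1$.

*Proof:* Apply (14) to the policy that follows $Q'$ until time $t$ and $Q_\theta$ afterward. This gives (14) with both time integrals stopped at $t$. Integrate over $t\in[t_1,T]$ against the measure that gives $[t,T]$ mass $1/w_t$. We obtain
$$\int_{t_1}^T|v^{Q'}-v^\circ|^2dt\le R(1+H_1),$$
where $H_1$ is $H(Q'|Q_\theta)$ without the weight $w$.

Let $U$, with gradient $u$, solve
$$\partial_tU+\sum_i\Big[\log\sum_rq_{ir}e^{u_{ir}+\phi_{ir}}-x_i\cdot u_i-\phi_i\cdot p_i^\circ\Big]=0,\qquad U(T,\cdot)=0.$$
As in (4), its initial value is the supremum of $\int\phi\cdot(v^{Q'}-v^\circ)-H_1$ over policies. This is at most $1+\frac R4\int|\phi|^2$.

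Up to a term independent of $x$, the function $S+U$ solves (3) for $\theta+\phi$, with $\kappa_tS$ in place of $\kappa_t(S+U)$. Since $S$ has bounded gradient, the proof of Lemma 1 applies to $S+U$. So $|u_i|\le K$.

Let $\tilde q_{ir}\propto q_{ir}e^{u_{ir}}$. Jensen's inequality, $q_{ir}\ge c$, and $|\tilde q_i-q_i|\le K|u_i|$ give
$$\log\sum_rq_{ir}e^{u_{ir}+\phi_{ir}}\ge\log\sum_rq_{ir}e^{u_{ir}}+\tilde q_i\cdot\phi_i\ge q_i\cdot(u_i+\phi_i)+c|u_i|^2-K|\phi_i|^2.$$
If $\mathcal L$ is the generator of $Q_\theta$ and $0<c_0\le1$, then $e^{-c_0U}\mathcal Le^{c_0U}\le c_0\mathcal LU+Kc_0^2|u|^2$. So for a small constant $c_0$,
$$\exp\Big(c_0U(t,X_t)+c_0\int_{t_0}^t\big[\phi\cdot(q-p^\circ)-K|\phi|^2\big]\Big)$$
is a supermartingale. Rescaling $\phi$ proves (15). ❑

### A.3 The Gradient Estimate

In this subsection $A_{ij}$ denotes a block of $A_t$, and $\mathcal D$ denotes the drift of a process. Put
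$$u=h-h^*,\qquad D_i=DC_i(h_i^*),\qquad B_{ji}=\Pi A_{ij}'D_i\,\mathrm{diag}(C_i(h_i^*))^{-1}.$$
For a small constant $\tau\le1$, define the bounded moving average $y_j$ by $\tau\dot y_j=\sum_iB_{ji}q_i-y_j$ and $y_j(0)=0$. For a positive vector $\Psi$, put
$$\beta_j=|u_j|+\sum_ia_{ij}|u_i|+|y_j|,\qquad J_j=\sum_ia_{ij}(\Psi_i-\Psi_j)_+.$$

**Lemma 3:** *There are constants $\tau,c_1,K_1$ such that the following holds for small $\delta$. If $S$ solves (3) with $|\theta_i|\le1$, there are adapted processes $\mathcal E_j$ with $c|g_j|^2\le\mathcal E_j\le K|g_j|^2$ such that, under $Q_\theta$ and for every positive $\Psi$,*
$$\sum_j\Psi_j\mathcal D\mathcal E_j\ge\sum_j\big[(3c_1-K_1\beta_j)\Psi_j-K_1J_j\big]\mathcal E_j-K_1\sum_j(\Psi_j+J_j)|\theta_j|^2.\tag{16}$$
*The same holds for the uncontrolled process, with $\theta=0$ and $\beta_j=|u_j|$, if $S$ is any solution of its linear backward equation.*

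*Proof:* Let $\Gamma_j=\sum_{i\ne j}\sum_{r,s}(\omega^i_{rs})^2$. By Lemma 1, each $g_i$, $d_s$, and $\omega^i_{rs}$ is bounded. Define
$$\sigma_i=\nabla_hF_i(h_i,g_i+\theta_i)=DC_i(h_i)\,\mathrm{diag}(C_i(h_i))^{-1}q_i,\qquad b_j=\Pi\sum_iA_{ij}'\sigma_i.$$
Because the components of $C_i$ sum to one, $D_h^2F_i(h,g)=O(|g|)$ and
$$\sigma_i=D_ig_i+O\big(|u_i||g_i|+|g_i|^2+|\theta_i|\big).\tag{17}$$
Also, $|b_j-\sum_iB_{ji}q_i|\le K\sum_ia_{ij}|u_i|$.

Let $\mathcal D^\circ$ be the drift with player $j$'s own revisions omitted. Taylor expansion of the last sum in (13) gives
$$\mathcal D^\circ d_s=(1-\kappa_t)d_s-(e_s-x_j)\cdot b_j-\chi_s-\epsilon_s,\tag{18}$$
where $\chi_s=\sum_{i\ne j}\big[\log\sum_rq_{ir}e^{\omega^i_{rs}}-\sum_rq_{ir}\omega^i_{rs}\big]$. The remainders satisfy
$$0\le\chi_s\le\sum_{i\ne j,\,r}q_{ir}\big(e^{\omega^i_{rs}}-1-\omega^i_{rs}\big)\le K\Gamma_j,$$
$$|\epsilon_s|\le K\delta\sum_ia_{ij}(|g_i|+|\theta_i|)+K\sqrt{\delta\Gamma_j}.$$
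The last term bounds $K\sum_ia_{ij}|\hat g_i-g_i|$, by Cauchy–Schwarz.

*The quadratic term.* Let $f_j=D_jg_j$ and $G_j=g_j\cdot f_j$. The vector $g_j=\Pi d$ is unaffected by $j$'s revisions, and the other players' jumps add at least $c\Gamma_j$ to the drift of $G_j$. So (18) and (1) give
$$\mathcal DG_j\ge2(1-\kappa)G_j-2f_j\cdot b_j+c\Gamma_j-K|g_j|^2\Gamma_j-K|g_j||\epsilon|-K\delta|g_j|^2.\tag{19}$$
Here Young's inequality was applied to the term $K|g_j|\Gamma_j$ coming from $\chi$.

*The quartic term.* Let $\vartheta(d)=e^{2d}-1-2d$ and $\Phi_j=\sum_s\vartheta(d_s)$, which is comparable to $|g_j|^2$. We have $d\,\vartheta'(d)\ge\vartheta(d)$, $\vartheta'(d)\le2e^{2d}$, and
$$\vartheta(d+\omega)-\vartheta(d)-\vartheta'(d)\omega=e^{2d}\big[(e^\omega-1)^2+2(e^\omega-1-\omega)\big].$$
The second term in brackets absorbs $\vartheta'(d_s)\chi_s$, and the first leaves at least $c\Gamma_j$.

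By convexity, $\mathcal D^\circ\Phi_j^2\ge2\Phi_j\mathcal D^\circ\Phi_j$. Player $j$'s revisions contribute at least $-\Phi_j^2$ to $\mathcal D\Phi_j^2$. Hence, with $N_j=2\Phi_j\sum_s\vartheta'(d_s)(e_s-x_j)$,
$$\mathcal D\Phi_j^2\ge c\Phi_j\Gamma_j+(1-2\kappa)\Phi_j^2-N_j\cdot b_j-K|g_j||\epsilon|.$$
For each $x_j$, $N_j$ is a smooth function of $g_j$ that vanishes to third order at zero. So (18) implies $|\mathcal DN_j|\le K(|g_j|^2+\Gamma_j)$. By the definition of $y_j$,
$$\mathcal D(\Phi_j^2+\tau N_j\cdot y_j)\ge c|g_j|^2\Gamma_j+c|g_j|^4-K(\beta_j+\tau)|g_j|^2-K\tau\Gamma_j-K|g_j||\epsilon|.\tag{20}$$

*The combination.* Set $\mathcal E_j=G_j+K_0(\Phi_j^2+\tau N_j\cdot y_j)$. We take $K_0$ large, then $\tau$ small, then $\delta$ small; in the rest of this proof, $c$ and $K$ are independent of these choices. Then $\mathcal E_j$ is comparable to $|g_j|^2$, and the $\Gamma_j$ terms in (19) and (20) have a nonnegative total. Using (17),
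$$\mathcal D\mathcal E_j\ge(2-\tfrac\gamma2)G_j+cK_0|g_j|^4-KK_0\beta_j|g_j|^2-2\sum_if_i\cdot A_{ij}f_j-K|g_j|\sum_ia_{ij}\iota_i,$$
where $\iota_i=(|u_i|+K_0\delta)|g_i|+|g_i|^2+|\theta_i|$.

Multiply by $\Psi_j$ and sum. Since $|f_j|^2\le\ell G_j$, condition (S) gives
$$\sum_{i,j}\sqrt{\Psi_i\Psi_j}\,f_i\cdot A_{ij}f_j\le(1-\gamma)\sum_j\Psi_jG_j.$$
Next, $|\Psi_j-\sqrt{\Psi_i\Psi_j}|\le|\Psi_i-\Psi_j|$. When $\Psi_i\ge\Psi_j$, for any $\varepsilon>0$,
$$(\Psi_i-\Psi_j)|f_i||f_j|\le\varepsilon\Psi_i|f_i|^2+\varepsilon^{-1}(\Psi_i-\Psi_j)|f_j|^2.$$
Therefore
$$2\sum_{i,j}\Psi_jf_i\cdot A_{ij}f_j\le(2-\tfrac{7\gamma}4)\sum_j\Psi_jG_j+K\sum_jJ_j|g_j|^2.$$
Since $\sum_ja_{ij}\Psi_j\le\Psi_i+J_i$, we also have
$$K\sum_{i,j}\Psi_ja_{ij}|g_j|\iota_i\le\tfrac\gamma4\sum_j\Psi_jG_j+K\sum_i(\Psi_i+J_i)\iota_i^2.$$
This leaves $\gamma\sum_j\Psi_jG_j$. For large $K_0$, the term $cK_0\Psi_j|g_j|^4$ absorbs the quartic part of $K\Psi_j\iota_j^2$, and (16) follows.

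The linear backward equation is (3) with $F_i(h,g)=C_i(h)\cdot g$, $\theta=0$, $\kappa_t=0$, and an arbitrary terminal value. In that case (18) holds with $\chi=0$ and $\sigma_i=DC_i(h_i)g_i$. No higher order terms arise, so no bound on $g$ is needed, and the same computation works with $\mathcal E_j=G_j$. ❑

We now construct weights that absorb the random part of $\beta$. For $t\ge t_1$, put
$$\tilde u(t)=A_t\int_{t_1}^te^{-(t-t')}\big[(q-p^\circ)dt'+dM\big],\qquad\tilde y_j(t)=\frac1\tau\int_{t_1}^te^{-(t-t')/\tau}\sum_iB_{ji}(q_i-p_i^\circ)\,dt'.$$
Define $\tilde\beta$ from $(\tilde u,\tilde y)$ as $\beta$ was defined from $(u,y)$. By (2), the first integral equals
$$X_t-e^{-(t-t_1)}X_{t_1}-\int_{t_1}^te^{-(t-t')}p^\circ dt',$$
so $\tilde\beta_j\le K$.

**Lemma 4:** *Under the hypotheses of Lemma 2, if $\delta$ is small enough given $R$, there are adapted, absolutely continuous processes $\Psi_j\ge1$ on $[t_1,T]$ with*
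$$\dot\Psi_j\ge(K_1\tilde\beta_j-c_1)\Psi_j+K_1J_j,\qquad E\Psi_j(t)\le K.$$
*The constant $K$ does not depend on $R$.*

*Proof:* Let $\lambda\ge1$. Let $j(\cdot)$ be a deterministic path of players with $k$ jumps, defined on an interval $I\subset[t_1,T]$ of length $L$. We claim that for $\delta$ small given $R$ and $\lambda$,
$$E\exp\Big(\lambda\int_I\tilde\beta_{j(t)}(t)\,dt\Big)\le e^{K(1+L+k)},\tag{21}$$
with $K$ independent of $R$ and $\lambda$.

Cut $I$ into $\nu=\lceil L/\varsigma\rceil$ cells of length $\varsigma=\tau/\lambda$, the last possibly shorter. A cell containing a jump adds at most $K$ to the exponent.

On the other cells, Hölder's inequality lets us treat the three terms of $\tilde\beta$ separately. It also lets us separate each term's value at the left endpoint of a cell from its variation within the cell. This replaces $\lambda$ by $6\lambda$. By Jensen's inequality, the average over neighbors may be replaced by one fixed neighbor in each cell. So cell $l$, with left endpoint $\bar t_l$, carries a single process $Y_l$ of the form $\tilde u_i$ or $\tilde y_i$.

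Within the cell, $|Y_l(t)-Y_l(\bar t_l)|\le K\varsigma/\tau+K\sum_ja_{ij}n_{jl}$, where $n_{jl}$ counts the rings of $j$'s clock in the cell. These counts are independent Poisson variables. So the variations contribute at most $e^{KL}$ to the exponential moment.

For signed coordinate vectors $\mathbf e_l$, the sum $\sum_l\mathbf e_l\cdot Y_l(\bar t_l)$ equals $\int\phi\cdot(q-p^\circ)dt$, possibly plus $\int\phi\cdot dM$. Here $\phi$ is deterministic. The exponential kernels sum to at most $K/\varsigma$, and so
$$|\phi_i|\le K\delta/\varsigma,\qquad\int|\phi|^2\le K\delta\nu/\varsigma.$$
We apply (15), together with the usual exponential martingale bound $\log E\exp\int\phi\cdot dM\le K\int|\phi|^2$ for $|\phi_i|\le1$. For small $\delta$,
$$E\exp\Big(6\lambda\sqrt n\sum_l\mathbf e_l\cdot Y_l(\bar t_l)\Big)\le e^{1+\nu}.$$
Summing over the at most $(2n)^\nu$ choices gives $E\exp(6\lambda\sum_l|Y_l(\bar t_l)|)\le e^{K\nu}$. Jensen's inequality for the power $\varsigma$ then gives
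$$E\exp\Big(6\lambda\varsigma\sum_l|Y_l(\bar t_l)|\Big)\le e^{K\varsigma\nu}\le e^{K(1+L)}.$$
This proves (21).

For a constant $p\ge1$, now let
$$\dot\Omega_j=p(K_1\tilde\beta_j-c_1)\Omega_j+K_1\sum_ia_{ij}\Omega_i+pc_1,\qquad\Omega_j(t_1)=1.$$
Then $\Omega_j\ge1$. Since $(r^{1/p}-1)_+\le r/p$ for $r>0$, the processes $\Psi_j=\Omega_j^{1/p}$ satisfy the required differential inequality.

Represent $\Omega_j(t)$ by the Feynman–Kac formula, using an independent walk that runs backward from $(j,t)$ with jump rates $K_1a_{ij}$. Its number of jumps is dominated by a Poisson process of rate $K_1$. By (21) with $\lambda=\max\{1,pK_1\}$, the expected weight of a path of duration $L$ is at most $e^{K_2(1+L)-pc_1L}$, where $K_2$ is independent of $p$. Choosing $pc_1\ge K_2+1$ gives $E\Psi_j\le E\Omega_j\le e^{K_2}(1+pc_1)$. ❑

*The Proof of Proposition 5.3*

Take $t_0=t_1=0$. Then $u=\tilde u+\mathcal Av^\circ$. Since $B_{ji}C_i(h_i^*)=0$, the difference $y_j-\tilde y_j$ is the moving average of $\sum_iB_{ji}(v_i^\circ+p_i^*-C_i(h_i^*))$. By (7), $\beta\le\tilde\beta+\beta^\circ$, where
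$$\beta^\circ=K\sqrt{R\delta}+\mathcal B|v^\circ|$$
and $\mathcal B$ is a deterministic positive operator of norm at most $K$ on $L^2$ and $L^\infty$.

Let $\Xi=\{K_1\beta^\circ>c_1\}$. Split $v^\circ$ at a small constant level $\rho$, and apply the $L^\infty$ bound to the small part. For small $\delta$, Chebyshev's inequality gives $|\Xi|\le K\|v^\circ1_{\{|v^\circ|>\rho\}}\|^2$.

Both $\beta^\circ$ and $\mathcal E_j$ are bounded, so Lemmas 3 and 4 give
$$\mathcal D\sum_j\Psi_j\mathcal E_j\ge c_1\sum_j\Psi_j\mathcal E_j-K\sum_j(\Psi_j+J_j)\big(|\theta_j|^2+1_\Xi\big).$$
Multiply by $w_t$, take expectations, and integrate. Since $\dot w\ge0$, $\mathcal E_j(T)=0$, and $E(\Psi_j+J_j)\le K$, we obtain $E\|g\|^2\le K(\|\theta\|^2+|\Xi|)$. Finally, $H(Q_\theta)\le KE\|g+\theta\|^2$. ■

### A.4 Proofs of the Results in Sections 2 and 3

*The Proof of Theorem 2.1*

(*i*) Let $Q'$ start from an arbitrary state $x$ at time $T_0$. Put $\theta=2v^{Q'}/\Lambda_0$ after $T_0$, and $\theta=0$ before. Theorem 6.1 gives $Z(\theta)\le1+\Lambda_0\|\theta\|^2/4$. On the other hand, by following $P$ until $T_0$ and using Lemma 1,
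$$Z(\theta)\ge E_PS(T_0,X_{T_0})\ge S(T_0,x)-KN\ge\langle\theta,v^{Q'}\rangle-H(Q')-KN.$$
Hence
$$\int_{T_0}^Tw_t|v^{Q'}|^2dt\le\Lambda_0\big(KN+H(Q')\big).$$
So the uncontrolled process from $x$ satisfies (14) with $v^\circ=0$, $R=\Lambda_0$, and $t_1=T_0+\kappa^{-1}\log(KN)$.

Take $T\ge t_1$ and a function $f$ on states with $|f|\le1$. Let $g$ be the gradient of $S(t,\cdot)=E[f(X_T)\mid X_t=\cdot\,]$. For $t\ge t_1$ we have $|u_j-\tilde u_j|\le Ke^{-(t-t_1)}$. Lemma 4 and the linear case of Lemma 3 give
$$\mathcal D\sum_j\Psi_j\mathcal E_j\ge\big(2c_1-Ke^{-(t-t_1)}\big)\sum_j\Psi_j\mathcal E_j.$$
It follows that $E|g(t_1,X_{t_1})|^2\le KNe^{-2c_1(T-t_1)}$.

On $[T_0,t_1]$, Lemma 3 with $\Psi\equiv1$ gives $\mathcal D\sum_j\mathcal E_j\ge-K\sum_j\mathcal E_j$. This interval therefore costs a factor of at most $N^K$, and
$$|g(T_0,x)|\le N^Ke^{-c_1(T-T_0)}\quad\text{for every }x.$$
Any two states are joined by at most $N$ individual changes, and after $T_0$ the process is the original one. This proves (*i*) for $t\ge t_1-T_0$. For smaller $t$, it holds after enlarging $K$.

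(*ii*) By Theorem 6.1, (2), and (5), $\mathrm{Var}_P(\phi\cdot X_t)\le K|\phi|^2$ for all $t$. Letting $t\to\infty$ gives the variance bound. In particular, each payoff vector has variance at most $K\delta$ under $\mu$. Stationarity and Taylor's theorem then show that $\bar p=E_\mu X$ satisfies $\bar p=C(A\bar p)+e$ with $|e_i|\le K\delta$.

A perturbed equilibrium $\hat p$ exists by Brouwer's theorem. The vector $z=C(A\bar p)-\hat p$ satisfies $|z|^2/\ell\le z\cdot A(z+e)$, so (S) gives $|z|\le\ell|e|/\gamma$. This proves the bound on $\bar p-\hat p=z+e$. The same computation with $e=0$ proves uniqueness. ■

For the lower bounds, designate some strategies of each player as *conforming*, and let $Y$ count the players who do not conform. Call the designation an *$\varepsilon$-trap* if the players' probabilities of choosing a nonconforming strategy sum to at most $Y/3$ whenever $\varepsilon N/2\le Y\le\varepsilon N$.

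**Lemma 5:** *Fix $\varepsilon\in(0,1/4]$. If there are two $\varepsilon$-traps whose conforming sets are disjoint for each player, the mixing time is at least $2^{\varepsilon N/4}$ for large $N$.*

*Proof:* In the stated range, $Y$ rises at rate at most $Y/3$ and falls at rate at least $2Y/3$, so $2^Y$ has nonpositive drift. Below this range its drift is at most $N2^{\varepsilon N/2}$. Starting from $Y=0$, the probability of reaching $\varepsilon N$ by time $t$ is therefore at most $(1+tN2^{\varepsilon N/2})2^{-\varepsilon N}$. The sets $\{Y<\varepsilon N\}$ for the two traps are disjoint, and the claim follows. ❑

*The Proof of Theorem 3.1*

In case (*i*), $z\cdot Az=0$ on $(\mathbf R_0^n)^N$. After rescaling, Theorem 2.1 applies with $\delta=1/d$.

In case (*ii*), $(e_r-e_s)\cdot A_0(e_r-e_s)\ne0$ for some $r$ and $s$, because these numbers determine the quadratic form on $\mathbf R_0^n$. Use extreme value disturbances whose means make all other strategies strictly dominated, and make $r$ and $s$ tie against their equal mixture.

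With these means added, the game has two strict equilibria: either $(r,r)$ and $(s,s)$, or $(r,s)$ and $(s,r)$. Assign each to the two sides of $K_{d,d}$. For small $\varepsilon$, conforming is a best response by a fixed margin whenever $Y\le\varepsilon N$. At a low enough noise level, mistakes then have probability at most $\varepsilon/6$, and Lemma 5 applies. ■

*The Proof of Proposition 3.2*

For some $d$, there are arbitrarily large $d$-regular graphs whose adjacency operator has norm at most $d/8$ on vectors with zero sum (Lubotzky, Phillips, and Sarnak (1988)). There is also a finite tournament in which any $d$ vertices are all beaten by a single vertex (Erdős (1963)).

Let the strategies be two copies of this tournament. Within a copy, the winner receives $1$ and the loser $-1$. All other payoffs are $0$. The best payoff available in a copy is then exactly the fraction of neighbors who use that copy. So at a low noise level, a player chooses the copy used by a strict majority of her neighbors with probability at least $99/100$.

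Call one copy conforming, and let $f_i$ be the fraction of $i$'s neighbors who do not conform. Then $\sum_i(f_i-Y/N)^2\le Y/64$. If $N/8\le Y\le N/4$, at most $Y/4$ players have $f_i\ge1/2$, and $Y/4+N/100\le Y/3$. So each copy is a $\frac14$-trap, and Lemma 5 applies. ■

*The Proof of Theorem 3.3*

By (I), the infinite process is well defined and Feller, so it has a stationary distribution (Liggett (1985, Chapter I)).

(*i*) Fix a finite set $F$ of players, and restrict the game to the players within distance $r$ of $F$. The restricted game satisfies (D), (I), and (S). Couple it to the full process, using common clocks and maximally coupled choices. For players at distance less than $r$ from $F$, the disagreement probabilities satisfy
$$\pi_i(t)\le K\int_0^t\sum_ja_{ij}\pi_j.$$
So $\pi_i(t)\le(Kt)^r/r!$ on $F$. If $r$ is a large multiple of $t$, this is at most $e^{-t}$, while the restricted game has $e^{o(t)}$ players. By Theorem 2.1, the laws of behavior on $F$ from any two initial states are then within $2|F|e^{-t}+e^{o(t)-ct}$ of each other. This gives both uniqueness and convergence.

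(*ii*) Label the vertices by depth so that each label beats the label one level below. For large $d$, a player's label is a best response by a fixed margin whenever at most $d/20$ of her children fail to play theirs. Fix the noise level so that she then errs with probability at most $1/100$.

Start with everyone playing her label. The set of deviators is dominated by a monotone process in which a reviser deviates surely if more than $d/20$ of her children deviate, and with probability $1/100$ otherwise. In that process, disjoint subtrees are independent. So the common deviation probability $\pi$ satisfies
$$\dot\pi\le\tfrac1{100}+\Pr\big(\mathrm{Bin}(d,\pi)>d/20\big)-\pi.$$
For large $d$, this keeps $\pi\le1/50$ forever. Limit points of the time-averaged laws, started from the three possible labelings, are therefore distinct stationary distributions. ■
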